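# Heterogeneous Treatment Effects and the Reflection Problem: Minimax Rates on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately an endogenous peer effect can be estimated from one randomized experiment when the direct treatment effect is an unknown function in a reproducing kernel Hilbert space (RKHS). The network is arbitrary, the treatment vector may enter outcomes through an unknown function, and unobserved shocks may be arbitrarily correlated. Friends-of-friends instruments are then invalid, but heterogeneity of the direct effect still identifies the peer effect. For kernels with regularly decaying eigenvalues, the minimax absolute error has order

$$\min\Big\{1,\ \frac{1}{\tau\sqrt m}+\frac{\sqrt k}{\tau^2\sqrt{nm}}\Big\}.$$

Here $n$ is the sample size, $\tau$ is the standard deviation of the conditional direct effect, $k$ is the number of kernel eigenvalues above $\tau^2$, and $\sqrt m$ is a weighted nuclear norm of the network. The bounds hold in finite samples, without logarithmic factors, and with constants that do not depend on the network. A non-iterative estimator attains the rate without knowing $\tau$. The peer effect can be consistently estimable even when its instrument cannot be learned: with $p$ covariates, linear heterogeneity and bounded degrees, the threshold is $p=o(n^2)$.

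**Keywords:** causal inference, minimax rates, peer effects, RKHS, weak instruments.
**JEL classification:** C14, C21, C26, C31.

## 1 Introduction

Interventions often reach people who were never treated. Deworming benefits untreated schoolchildren (Miguel and Kremer, 2004), and information sessions about insurance affect the friends of those who attend (Cai et al., 2015). There are several reasons why friends' outcomes might move together. People may respond to their friends' outcomes, which is an *endogenous* effect. They may respond to their friends' treatments or characteristics, which is a *contextual* effect. They may also share unobserved shocks, which is a *correlated* effect. Only the first generates a social multiplier, and separating it from the others is the reflection problem of Manski (1993).

An example shows how heterogeneous responses help. Consider a group of five mutual friends, in which each outcome responds with coefficient $\beta$ to the average of the other four. There are no friends of friends to use as instruments. Treat one member, and compare groups in which her covariates predict a strong response with groups in which they predict a weak one. Anything that operates through the assignment alone cancels in this comparison. Anything that operates through covariates alone cancels once we subtract the same comparison with her untreated. What remains in her friends' outcomes has passed through her own outcome. The ratio of a friend's double difference to her own is $\beta/(4-3\beta)$, which reveals $\beta$.

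The difficulty is that the researcher does not know who responds strongly. This circularity is central to Zhou (2025), who places the direct effect $f$ in an RKHS and observes that peers' values of $f(X_j)Z_j$ are instruments for their outcomes. That paper alternates between estimating $f$ and estimating the peer effects. Its theory requires the network condition of Bramoullé et al. (2009), linear contextual effects, independent errors, a bound on degrees, and high-level conditions on the instruments. It leaves open how much information the unknown instrument carries.

We answer this question for every network, and without those requirements. The information about $\beta$ has order

$$\underbrace{m}_{\text{effective network size}}\times\underbrace{\tau^2}_{\text{heterogeneity}}\times\underbrace{\min\{1,n\tau^2/k\}}_{\text{learnable share}}. \tag{1}$$

Theorem 4.1 gives an estimator whose error is at most a constant times the inverse square root of (1). Theorem 4.2 shows that no estimator does better. The product can diverge while its last factor vanishes. In that case $\beta$ is consistently estimable although, in the worst case, every estimate of $f$ is asymptotically uncorrelated with the truth (Theorem 4.3). Theorem 6.1 restores linear contextual effects and finds the additional information carried by friends of friends.

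These results bear on policy. In our model, the gain from targeting treatment on covariates is a covariance multiplied by $1/(1-\beta)$, whatever the contextual effects are (Remark 2.3). Thus $\beta$ is the only spillover parameter needed to evaluate such a rule.

Section 2 presents the model and Section 3 constructs the estimator. Section 4 states the main results, Section 5 works out examples, and Section 6 treats linear contextual effects. Section 7 concludes. All proofs are in the Appendix.

### Related Literature

Bramoullé et al. (2009) identify peer effects from linear independence of $I$, $G$ and $G^2$, where $G$ is the network matrix. Lee (2004) and Graham (2008) use restrictions on error covariances. Moffitt (2001) and Dieye et al. (2014) study identification from interventions. The use of treatment–covariate interactions as instruments is not new: Ten Have et al. (2007) and Small (2011) use them in mediation analysis, and Zhou (2025) proposes the nonparametric network version studied here. Our contribution is the minimax theory.

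Hayes and Levin (2024), Wang and Jadbabaie (2025), and Canen and Chadha (2026) show that identified peer effects can be poorly estimated. They study parametric models, with rates governed by degrees or Frobenius norms. Borusyak et al. (2026) minimize the worst-case approximate variance of recentered instrumental variables (IV) estimators for a known linear exposure. Under a trace bound on the errors, they obtain a whitened instrument and a nuclear norm. Our network weights rest on the same idea. We need a weighted version to handle equilibrium feedback through hubs, and our lower bounds cover all estimators.

With independent observations, learned instruments go back at least to split-sample IV (Angrist and Krueger, 1995). Coussens and Spiess (2021) learn heterogeneous first stages. Chao and Swanson (2005) and Mikusheva and Sun (2022) find the consistency threshold with many weak instruments, and (1) reproduces that threshold when $m\asymp n$. The product of two sample sizes in (1) parallels the trade-off found by Gerber and Polyanskiy (2022) in likelihood-free testing. Here both sample sizes arise from one vector of simultaneously determined outcomes.

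## 2 Methodology

We observe outcomes $Y_i$, covariates $X_i\in\mathcal X$ and treatments $Z_i$ for $n$ individuals. The treatments are i.i.d. Bernoulli with known probability $\pi\in(0,1)$. Put $W_i=(Z_i-\pi)/(\pi(1-\pi))$, so that $\mathbb EW_i=0$ and $\mathbb E[W_iZ_i]=1$.

The network is any known nonrandom matrix $G$ with

$$G_{ii}=0,\qquad \|G\|_\infty\equiv\max_i\sum_j|G_{ij}|\le1 .$$

It may be directed, weighted or disconnected, and it may have hubs.

Fix $\rho\in(0,1)$ and $A\ge15$. The letters $c,C$ denote positive constants that depend only on $(\rho,\pi,A)$ and may change at each occurrence. We write $D_x$ for the diagonal matrix with diagonal $x$, and $\langle B,M\rangle=\operatorname{tr}(B^\top M)$. The Frobenius norm is $\|\cdot\|_F$, and the nuclear norm (the sum of singular values) is $\|\cdot\|_*$. For $|b|\le\rho$, the matrix $S_b=(I-bG)^{-1}$ satisfies $\|S_b\|_\infty\le(1-\rho)^{-1}$.

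### 2.1 Reproducing Kernel Hilbert Space

Let $\nu$ be a known reference distribution on $\mathcal X$. It need not be the distribution of the covariates. Consider a centered kernel

$$K(x,x')=\sum_l\mu_l\phi_l(x)\phi_l(x'),\qquad 1\ge\mu_1\ge\mu_2\ge\dots>0,$$

where $1,\phi_1,\phi_2,\dots$ are orthonormal in $L^2(\nu)$ and the eigenvalues are finite in number or tend to zero. Its RKHS $\mathcal H_K$ consists of the functions $h=\sum_lh_l\phi_l$ with $\|h\|_{\mathcal H}^2=\sum_lh_l^2/\mu_l<\infty$. We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. For $\lambda>0$, define

$$k(\lambda)=\#\{l:\mu_l\ge\lambda\},\qquad K_\lambda(x,x')=\sum_{l\le k(\lambda)}\phi_l(x)\phi_l(x').$$

### 2.2 Model of Interference

Outcomes satisfy

$$Y_i=\beta\sum_jG_{ij}Y_j+a_i+t_iZ_i+\sum_jH_{ij}v_j+e_i,\qquad|\beta|\le\rho. \tag{2}$$

Here $a_i$ is a baseline outcome and $t_i$ is an individual direct effect. The variable $v_j$ is the contextual influence of $j$'s characteristics, transmitted through a matrix $H$. The term $e_i$ collects correlated effects and contextual effects of treatment. None of these is observed. The conditional direct effect is $f(x)=\mathbb E[t_i\mid X_i=x]$.

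**Assumption 2.1** (Model).

(2.1a) The *types* $(X_i,a_i,t_i,v_i)$ are i.i.d. and jointly independent of $(Z,e)$. The matrix $H$ is nonrandom, with $\|H\|_\infty\le1$.

(2.1b) $\mathbb Ee_i^2\le A$ for all $i$.

(2.1c) For all $\psi\in\mathbb R+\mathcal H_K$ and $h\in\mathcal H_K$,
$$\mathbb E[(1+a_i^4+t_i^4+v_i^4)\psi(X_i)^2]\le A\|\psi\|_\nu^2,\qquad \operatorname{Var}h(X_i)\ge\|h\|_\nu^2/A.$$

(2.1d) $f$ is a constant plus a function $h\in\mathcal H_K$ with $\|h\|_{\mathcal H}\le1$.

Let $\mathcal P(\tau)$ be the set of models (2) that satisfy Assumption 2.1 and have $\operatorname{Var}f(X_i)\ge\tau^2$.

**Remark 2.1.** Apart from (2.1b), the distribution of $e$ given $Z$ is unrestricted. It can represent nonlinear exposures, interference through unobserved networks, or common shocks. The model of Zhou (2025) corresponds to $t_i=f(X_i)$, i.i.d. noise $a_i$, $v=0$ and $e=\delta GZ$. Condition (2.1c) holds for large $A$ if conditional fourth moments are bounded and $X_i$ has a $\nu$-density bounded above and below. No smoothness is required of the regressions of $a_i$ and $v_i$ on $X_i$.

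**Remark 2.2.** Two restrictions are substantive. First, types are i.i.d. given the network, which excludes homophily on types. Homophily on $e$ is allowed. Second, a peer's treatment and type interact only through that peer's outcome. This is our exclusion restriction. The baseline model of Zhou (2025) imposes both.

**Remark 2.3.** Suppose the rows of $G$ sum to one and $e$ is a function of $Z$ and of independent shocks. Replace randomization by a rule $Z_i=z(X_i)$ that treats the same share $\pi$. The distribution of $Z$ is unchanged, and hence so is $\mathbb Ee$. Every expected outcome therefore changes by $\operatorname{Cov}(z(X_i),f(X_i))/(1-\beta)$.

### 2.3 Identification

**Proposition 2.1** (Identification). *Under Assumption 2.1, $\beta$ is identified whenever $G\ne0$ and $\operatorname{Var}f(X_i)>0$.*

Identification concerns the distribution of the whole experiment, of which we see one draw. The next quantity measures how much replication that draw contains.

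**Definition 2.1** (Effective network size). For an $n\times n$ matrix $M$, let

$$N(M)=\max\Big\{\|D_w^{1/2}M\|_*:\ w_i\ge0,\ \sum_iw_i=1\Big\}.$$

The *effective size* of the network is $m=N(G)^2$.

Lemma A.1 shows that $\|G\|_*^2/n\le m\le\|G\|_F^2\le n$.

## 3 Estimation

### 3.1 Network Weights

We replace the peer average in the instrument by weights that withstand correlated effects. Define

$$\mathcal C=\{\Sigma\succeq0:\Sigma_{ii}\le1\text{ for all }i\},\qquad N^\circ(B)^2=\max_{\Sigma\in\mathcal C}\operatorname{tr}(B^\top\Sigma B).$$

Thus $\mathbb E\|B^\top x\|^2\le N^\circ(B)^2\max_i\mathbb Ex_i^2$ for every random vector $x$.

Choose a grid $b_1,\dots,b_L\in[-\rho,\rho]$, with $L\le C$, that comes within $(1-\rho)^2/12$ of every point of the interval. Let

$$B_\ell\in\arg\max\{\langle B,GS_{b_\ell}\rangle:\ \operatorname{tr}B=0,\ N^\circ(B)\le1\}. \tag{3}$$

By the proof of Lemma A.1, this is a semidefinite program. The trace constraint removes an individual's own response from the moment condition.

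**Proposition 3.1** (Relevance). *For every $|\beta|\le\rho$, $\ \max_\ell\langle B_\ell,GS_\beta\rangle\ge\sqrt m/12$.*

### 3.2 Learned Instruments

Divide the individuals into folds $J_1,J_2$ by independent fair coins. Let $\Pi_1,\Pi_2$ be the orthogonal projections onto the vectors that are supported on the respective fold and sum to zero. With $\mathbf K_\lambda=[K_\lambda(X_i,X_j)]_{i,j}$, put

$$\hat h_\lambda=\frac2n\mathbf K_\lambda\Pi_2D_WY,\qquad\xi_\lambda=D_W\Pi_1\hat h_\lambda .$$

The vector $\hat h_\lambda$ is a series estimate of the heterogeneity, up to scale, computed on the second fold. The vector $\xi_\lambda$ interacts it with treatment on the first fold. No links are deleted, and the outcomes in the two folds remain dependent. Lemma B.1 controls this dependence.

### 3.3 Estimating Algorithm

**Algorithm 1**

1. Compute $B_1,\dots,B_L$ from (3), and draw the folds.
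2. Let $\hat\lambda$ be the largest $\lambda\in\{1,\frac12,\frac14,\dots\}\cap[\frac1n,1]$ such that $\frac2n\xi_\lambda^\top Y\ge\lambda$. If there is none, return $\hat\beta=0$.
3. Return
$$\hat\beta\in\arg\min_{|b|\le\rho}\ \sum_{\ell=1}^L\big[(B_\ell\xi_{\hat\lambda})^\top(Y-bGY)\big]^2 .$$

The last step minimizes a quadratic in one variable. The algorithm does not use $\tau$, $A$, $H$ or the distribution of the covariates.

## 4 Theoretical Results

Define the information

$$\mathcal I(\tau)=m\tau^2\min\Big\{1,\frac{n\tau^2}{k(\tau^2)}\Big\},$$

with $\mathcal I(0)=0$ and with the minimum equal to one if $k(\tau^2)=0$. This function is nondecreasing.

### 4.1 Risk Bound

**Theorem 4.1.** *For every $n$, network, kernel and $\tau\ge0$, Algorithm 1 satisfies*

$$\sup_{\mathcal P(\tau)}\mathbb E|\hat\beta-\beta|\le C\min\{1,\mathcal I(c\tau)^{-1/2}\}.$$

### 4.2 Minimax Lower Bound

The converse requires the RKHS to be compatible with the moment conditions of the model.

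**Assumption 4.1** (Kernel).

(4.1a) $\int h^4\psi^2\,d\nu\le A\|h\|_{\mathcal H}^4\|\psi\|_\nu^2$ for all $h\in\mathcal H_K$ and $\psi\in\mathbb R+\mathcal H_K$.

(4.1b) $\lambda K_\lambda(x,x)\le Ak(\lambda)$ for all $x$ and $\lambda$.

**Remark 4.1.** Every kernel with $K(x,x)\le1$ qualifies, because $\sup_x|h(x)|\le\|h\|_{\mathcal H}$ and $\lambda K_\lambda(x,x)\le K(x,x)$. So does the linear kernel $x^\top x'$ on $\{-1,1\}^p$ with uniform $\nu$, for every $p$. There, (4.1a) follows from Hölder's inequality and the sixth-moment Khintchine inequality, whose constant is 15.

**Theorem 4.2.** *Suppose Assumption 4.1 holds. For every $n$, every network and $0\le\tau\le c\sqrt{\mu_1}$,*

$$\inf_{\tilde\beta}\sup_{\mathcal P(\tau)}\mathbb E|\tilde\beta-\beta|\ge c\min\{1,\mathcal I(C\tau)^{-1/2}\},$$

*where the infimum is over all estimators. The bound also holds if Bernoulli assignment is replaced by any distribution of $Z$ that is independent of the types.*

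Suppose $k(\lambda/2)/k(\lambda)$ is bounded for $\lambda\le\mu_1$. This holds for polynomially or exponentially decaying eigenvalues, and for the linear kernel. Then the two theorems give

$$\boxed{\ \inf_{\tilde\beta}\sup_{\mathcal P(\tau)}\mathbb E|\tilde\beta-\beta|\asymp\min\Big\{1,\ \frac1{\tau\sqrt m}+\frac{\sqrt{k(\tau^2)}}{\tau^2\sqrt{nm}}\Big\}\ } \tag{4}$$

with constants that also depend on that bound. Along any sequence of networks, uniformly consistent estimation is possible if and only if $\mathcal I(\tau)\to\infty$. Cluster and saturation designs that ignore covariates cannot improve the rate.

**Remark 4.2.** The lower bound compares an arbitrary $\beta_0\in[-\rho,\rho]$ with a nearby value, so it does not come from an exceptional value of $\beta$. It does use correlated effects. If errors are known to be independent, their covariance provides further information, as in Lee (2004).

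### 4.3 When the Instrument Cannot Be Learned

Let $\operatorname{Corr}_\nu(\tilde f,f)$ be the correlation of two functions under $\nu$, set to zero if $\tilde f$ is constant.

**Theorem 4.3.** *Suppose Assumption 4.1 holds and $0<\tau\le c\sqrt{\mu_1}$. For every estimator $\tilde f$ with values in $L^2(\nu)$, some model in $\mathcal P(\tau)$ with $X_i\sim\nu$ has*

$$\mathbb E\big[\operatorname{Corr}_\nu(\tilde f,f)^2\big]\le C\,\frac{1+n\tau^2}{k(C\tau^2)} .$$

Consider the setting of (4) in the regime

$$1+n\tau^2\ll k(\tau^2)\ll nm\tau^4 .$$

No procedure can guarantee a nonvanishing correlation with the true heterogeneity, yet Algorithm 1 is uniformly consistent for $\beta$. An argument that first establishes consistency of $\hat f$ cannot reach this regime.

## 5 Examples

### 5.1 Networks

For use in Section 6, define also

$$m_2=\min_{\alpha_0,\alpha_1\in\mathbb R}N(G^2-\alpha_1G-\alpha_0I)^2 .$$

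**Proposition 5.1.** *Let $G$ be the row-normalized adjacency matrix of an unweighted graph.*

*(i) If all in- and out-degrees are at most $d$ and every out-degree is positive, then $m\ge n/d^2$.*

*(ii) For disjoint complete groups of size $d\ge2$, $m=4n/d^2$ and $m_2=0$.*

*(iii) Suppose the graph is undirected and $d$-regular, $d\le n/2$, and all eigenvalues of $G$ except the top one are at most $C_0/\sqrt d$ in absolute value. Then $n/(4C_0^2d)\le m\le n/d$ and $m_2\le1+C_0^4n/d^2$.*

*(iv) In general $m\le\operatorname{rank}G$. A star has $m\le2$, although $\|G\|_F^2\ge n-1$.*

Fix the kernel and $\tau>0$. By (i), degrees of order $o(\sqrt n)$ suffice for consistency. By (ii), no weaker condition on maximal degree suffices. On the expanders in (iii), however, any degree $d=o(n)$ suffices.

### 5.2 Weak Heterogeneity

For a bounded kernel with $\mu_l\asymp l^{-r}$ and $r>1$, consistency is possible exactly when

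$$\tau\gg\max\{m^{-1/2},\ (nm)^{-r/(4r+2)}\}.$$

When $m\asymp n$, this reads $\tau\gg n^{-r/(2r+1)}$. By Theorem 4.3, the instrument cannot be learned once $\tau\ll n^{-r/(2r+2)}$. The gap between the two thresholds is a power of $n$.

### 5.3 Many Covariates

Take the linear kernel in dimension $p$ and a small fixed $\tau>0$. The minimax risk has order

$$\min\Big\{1,\ m^{-1/2}+\sqrt{p/(nm)}\Big\}.$$

Up to $p\asymp n$, not knowing $f$ has no effect on the rate. When $m\asymp n$, consistency remains possible exactly for $p=o(n^2)$.

## 6 Extension: Linear Contextual Effects

Let $\mathcal P_{\rm lin}(\tau,\kappa)$ consist of the models in $\mathcal P(\tau)$ for which

$$e=\delta GZ+e^0,\qquad e^0\text{ is independent of }Z,\qquad|\delta|\le1,\qquad|\delta+\beta\,\mathbb Et_i|\ge\kappa .$$

This is the specification of Zhou (2025), enlarged by covariate effects and correlated effects. Friends-of-friends instruments are now valid. The quantities $\kappa$ and $m_2$ measure the strength of the two identifying conditions of Bramoullé et al. (2009).

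**Theorem 6.1.** *Suppose Assumption 4.1 holds, $0\le\tau\le c\sqrt{\mu_1}$ and $0\le\kappa\le1/4$. On every network,*

$$c\min\big\{1,(\mathcal I(C\tau)+\kappa^2m_2)^{-1/2}\big\}\le\inf_{\tilde\beta}\sup_{\mathcal P_{\rm lin}(\tau,\kappa)}\mathbb E|\tilde\beta-\beta|\le C\min\big\{1,(\mathcal I(c\tau)+\kappa^2m_2)^{-1/2}\big\}.$$

In the minimax sense, heterogeneity and friends of friends are thus the only two sources of information, and their contributions add. On the expanders of Proposition 5.1(iii) with $\sqrt n\le d\ll n$, $m_2$ is bounded. Without heterogeneity no estimator is uniformly consistent there, while any fixed $\tau>0$ gives the rate $\sqrt{d/n}$.

## 7 Conclusion

Heterogeneous direct effects separate endogenous peer effects from a broad class of contextual and correlated effects. We have determined the attainable accuracy on every network and given an estimator that attains it. The network enters through the single number $m$, and consistency does not require the instrument to be learned. Our results concern rates and do not provide exact constants or limiting distributions. They also leave open homophily on types and designs that use covariates.

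## Appendix A Proof of Propositions

Throughout, $U=Y-\beta GY=a+D_Zt+Hv+e$, so that $Y=S_\beta U$.

### A.1 Proposition 2.1: Identification

*Proof.* Let $\psi$ be bounded with $\mathbb E\psi(X_j)=0$. The variable $W_j\psi(X_j)$ is orthogonal to $a$ and $Hv$ because $\mathbb EW_j=0$. It is orthogonal to $e$ because $\mathbb E\psi(X_j)=0$. Hence

$$\mathbb E[Y_iW_j\psi(X_j)]=\operatorname{Cov}(f(X_j),\psi(X_j))\,(S_\beta)_{ij}.$$

For some $\psi$ the covariance is nonzero. The inverse of the identified matrix on the left is then a nonzero multiple of $I-\beta G$. Its diagonal determines the multiple, and any entry with $G_{ij}\ne0$ determines $\beta$. ∎

### A.2 Proposition 3.1: Relevance

**Lemma A.1.** *For all $n\times n$ matrices $B,M,R$:*

*(i) $N(M)=\max\{\langle B,M\rangle:N^\circ(B)\le1\}$.*

*(ii) $N^\circ(R^\top B)\le\|R\|_\infty N^\circ(B)$ and $N(RM)\le\|R\|_\infty N(M)$.*

*(iii) $\|B\|_F\le N^\circ(B)$, $\ |\operatorname{tr}M|/\sqrt n\le\|M\|_*/\sqrt n\le N(M)\le\|M\|_F$, and $N(I)=N^\circ(I)=\sqrt n$.*

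*(iv) There is $\Sigma_M\in\mathcal C$ such that $\|\Omega^{-1/2}M\|_F\le N(M)$ for every positive definite $\Omega\succeq\Sigma_M$.*

*Proof.* Semidefinite duality, with both programs strictly feasible, gives

$$N^\circ(B)^2=\min\Big\{\sum_iw_i:D_w\succeq BB^\top\Big\}.$$

So $N^\circ(B)\le1$ if and only if $B=D_w^{1/2}O$ for a probability vector $w$ and a matrix $O$ of operator norm at most one. Maximizing $\langle B,M\rangle$ over $O$ and $w$ proves (i).

Entries of any $\Sigma\in\mathcal C$ are at most one in absolute value, so $R\Sigma R^\top\in\|R\|_\infty^2\,\mathcal C$. This gives the first part of (ii), and (i) gives the second. Part (iii) follows from $I\in\mathcal C$, from (i), and from taking uniform weights in Definition 2.1.

For (iv), the set $\mathcal C$ is compact and convex, so the minimax theorem gives

$$\min_{\Sigma\in\mathcal C}\sup_B\{2\langle B,M\rangle-\operatorname{tr}(B^\top\Sigma B)\}=\sup_B\{2\langle B,M\rangle-N^\circ(B)^2\}=N(M)^2.$$

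Let $\Sigma_M$ be a minimizer and evaluate at $B=\Omega^{-1}M$. ∎

**Lemma A.2.** *For $|b|\le\rho$ and $\alpha\in\mathbb R$, $\ N(GS_b-\alpha I)\ge\sqrt m/6$.*

*Proof.* Put $R=GS_b-\alpha I$. The matrix $(I-bG)R=(1+\alpha b)G-\alpha I$ has trace $-\alpha n$. Lemma A.1 gives $|\alpha|\sqrt n\le2N(R)$, and hence $N(GS_b)\le3N(R)$. Finally, $N(G)=N((I-bG)GS_b)\le2N(GS_b)$. ∎

*Proof of Proposition 3.1.* By norm duality, the value of (3) is the $N$-distance from $GS_{b_\ell}$ to the multiples of $I$. By Lemma A.2 it is at least $\sqrt m/6$. Since $GS_\beta-GS_b=(\beta-b)S_\beta S_bG\cdot G$,

$$N(GS_\beta-GS_b)\le|\beta-b|(1-\rho)^{-2}\sqrt m.$$

At the grid point nearest to $\beta$, this is at most $\sqrt m/12$. ∎

### A.3 Proposition 5.1: Examples

*Proof.* (i) The adjacency matrix $E$ has operator norm at most $d$, and $\langle E,G\rangle=n$. So $\|G\|_*\ge n/d$.

(ii) Each block has the eigenvalue $1$ once and $-1/(d-1)$ with multiplicity $d-1$. Hence $\|G\|_*=2n/d$ and $m_2=0$. The matrix $|G|=(G^2)^{1/2}$ has constant diagonal $\|G\|_*/n$. Therefore

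$$\|D_w^{1/2}G\|_*\le\|D_w^{1/2}|G|^{1/2}\|_F\,\||G|^{1/2}\|_F=\|G\|_*/\sqrt n,$$

and uniform weights give equality.

(iii) We have $m\le\|G\|_F^2=n/d$ and $\|G\|_*\ge(n/d-1)\sqrt d/C_0\ge n/(2C_0\sqrt d)$. Also $m_2\le\|G^2\|_F^2\le1+C_0^4n/d^2$.

(iv) $\|D_w^{1/2}G\|_*^2\le\operatorname{rank}(G)\,\|D_w^{1/2}G\|_F^2\le\operatorname{rank}(G)$. ∎

## Appendix B Proof of Main Theorems

### B.1 Risk Bound

Let $\theta_\lambda=(\operatorname{Cov}(\phi_l(X_i),f(X_i)))_{l\le k(\lambda)}$ and $s=\operatorname{tr}(S_\beta)/n$. The eigenvalues of $\beta G$ lie in the open unit disc, where $\operatorname{Re}(1-z)^{-1}\ge1/2$. Thus $1/2\le s\le(1-\rho)^{-1}$.

**Lemma B.1.** *For every $\lambda>0$ and every nonrandom matrix $P$,*

$$\mathbb E\Big|(P\xi_\lambda)^\top U-\frac s2\|\theta_\lambda\|^2\operatorname{tr}P\Big|\le C\,N^\circ(P)\Big(\|\theta_\lambda\|+\sqrt{k(\lambda)/n}\Big).$$

*Proof.* Write $k=k(\lambda)$ and $\theta=\theta_\lambda$. We may assume $k\ge1$ and $N^\circ(P)=1$. Put $Q=S_\beta^\top/\sqrt n$, so that $N^\circ(Q)\le C$ and $\operatorname{tr}Q=s\sqrt n$. Let $\varphi_j\in\mathbb R^k$ be the vector $(\phi_l(X_j))_{l\le k}$ minus its expectation. Define

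$$u=\Pi_1D_WP^\top U,\qquad u'=\Pi_2D_WQ^\top U.$$

Both vectors sum to zero, so centering the features has no effect, and

$$(P\xi_\lambda)^\top U=\frac2{\sqrt n}\Big\langle\sum_ju_j\varphi_j,\ \sum_ju'_j\varphi_j\Big\rangle .$$

It suffices to show that this inner product is within $C(\sqrt n\|\theta\|+\sqrt k)$ of $\frac14\operatorname{tr}P\operatorname{tr}Q\,\|\theta\|^2$ in $L^1$.

**Step 1: Decomposition.** Let $\mathcal F$ be generated by $Z$, $e$ and the folds. The types are independent of $\mathcal F$. Let $\zeta$ range over the centered variables $\tilde a,\tilde v,\tilde t$, and let $M^\zeta$ be $I,H,D_Z$ respectively. Then $U=\bar U+\sum_\zeta M^\zeta\zeta$, where $\bar U$ is $\mathcal F$-measurable and $\mathbb E\bar U_i^2\le C$. Hence

$$u=\bar u+\sum_\zeta R^\zeta\zeta,\qquad\bar u=\Pi_1D_WP^\top\bar U,\qquad R^\zeta=\Pi_1D_WP^\top M^\zeta .$$

The definition of $N^\circ$ and Lemma A.1 give $\mathbb E\|\bar u\|^2\le C$, $\ \|P^\top M^\zeta\|_F\le1$ and $\|R^\zeta\|_F\le C$.

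Put $\theta^\zeta=\mathbb E[\zeta_j\varphi_j]$, so that $\theta^{\tilde t}=\theta$. Then $\sum_ju_j\varphi_j=\alpha+\Xi$, where $\alpha=\sum_\zeta\operatorname{tr}(R^\zeta)\theta^\zeta$ and

$$\Xi=\sum_j\bar u_j\varphi_j+\sum_\zeta\sum_jR^\zeta_{jj}(\zeta_j\varphi_j-\theta^\zeta)+\sum_\zeta\sum_{j\ne i}R^\zeta_{ji}\,\zeta_i\varphi_j .$$

Thus $\Xi$ is a sum of seven *blocks* of the form $\sum_{\mathbf i}c_{\mathbf i}\chi_{\mathbf i}$, with the following properties.

- The index $\mathbf i$ is $(j)$, or $(j,i)$ with $i\ne j$. Its leading entry $j$ lies in $J_1$.
- The vector $\chi_{\mathbf i}$ depends only on the types listed in $\mathbf i$, and integrates to zero over each of them.
- The coefficients are $\mathcal F$-measurable, with Euclidean norm $\|c\|\le C(1+\|\bar u\|)$.

In the same way $\sum_ju'_j\varphi_j=\alpha'+\Xi'$, with leading entries in $J_2$.

**Step 2: Moments of single terms.** Condition (2.1c) gives

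$$\mathbb E\zeta_j^4\le C,\qquad\mathbb E[(1+\zeta_j^4)\varphi_j\varphi_j^\top]\preceq CI_k.$$

It follows that $\|\theta^\zeta\|\le C$ and that $\mathbb E\langle x,\chi_{\mathbf i}\rangle^2\le C\|x\|^2$ for fixed $x$.

For $j\ne j'$ and any $i$, we also have $\mathbb E[(1+\zeta_i^4)\langle\varphi_j,\varphi_{j'}\rangle^2]\le Ck$. Indeed, by independence the left side is a bounded multiple of the trace of a product of two positive semidefinite matrices, each at most $CI_k$. Since $2\zeta^2\zeta'^2\le\zeta^4+\zeta'^4$, we obtain

$$\mathbb E\langle\chi_{\mathbf i},\chi'_{\mathbf i'}\rangle^2\le Ck \tag{5}$$

whenever the leading entries differ, regardless of other coincidences among the indices.

**Step 3: The product $\langle\Xi,\Xi'\rangle$.** Condition on $\mathcal F$ and take one block from each factor. Their product is $\sum c_{\mathbf i}c'_{\mathbf i'}\langle\chi_{\mathbf i},\chi'_{\mathbf i'}\rangle$. The folds are disjoint, so (5) applies to every term.

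Classify the terms by their *pattern*, which records which positions of $\mathbf i$ equal which positions of $\mathbf i'$. There are boundedly many patterns. Fix a pattern, and fix the tuple $o$ of shared individuals, which may be empty.

Each term in the resulting group integrates to zero over the type of any of its unshared individuals. Two terms in the group are therefore orthogonal unless they have the same set of unshared individuals. At most $4!$ terms have a given set. The conditional $L^2$ norm of the group's sum is consequently at most

$$C\sqrt k\,\Big(\sum_{\mathbf i\sim o}c_{\mathbf i}^2\Big)^{1/2}\Big(\sum_{\mathbf i'\sim o}c_{\mathbf i'}'^2\Big)^{1/2},$$

where $\mathbf i\sim o$ means that $\mathbf i$ equals $o$ in the shared positions.

Sum over $o$ using the triangle and Cauchy–Schwarz inequalities. Each index matches at most one $o$, so the result is at most $C\sqrt k\|c\|\|c'\|$. Summing over patterns and blocks and taking expectations gives

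$$\mathbb E|\langle\Xi,\Xi'\rangle|\le C\sqrt k\ \mathbb E[(1+\|\bar u\|)(1+\|\bar u'\|)]\le C\sqrt k .$$

**Step 4: The remaining products.** The matrix $\Pi_1$ differs from the coordinate projection on $J_1$ by a projection of rank at most one. Hence

$$\Big|\operatorname{tr}R^\zeta-\sum_j\mathbf 1\{j\in J_1\}W_j(P^\top M^\zeta)_{jj}\Big|\le\|D_WP^\top M^\zeta\|_F\le C.$$

For $\zeta=\tilde t$ we have $(P^\top M^\zeta)_{jj}=P_{jj}Z_j$. In all three cases the sum has independent terms and variance at most $C$. Its mean is $\frac12\operatorname{tr}P$ for $\zeta=\tilde t$ and zero otherwise. Thus

$$\mathbb E\|\alpha-\tfrac12(\operatorname{tr}P)\theta\|^2\le C,\qquad\mathbb E\|\alpha'-\tfrac12(\operatorname{tr}Q)\theta\|^2\le C .$$

Both traces are at most $C\sqrt n$ in absolute value. So $\langle\alpha,\alpha'\rangle$ is within $C(\sqrt n\|\theta\|+1)$ of $\frac14\operatorname{tr}P\operatorname{tr}Q\,\|\theta\|^2$ in $L^1$.

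Finally, $\alpha'$ is $\mathcal F$-measurable, and terms of a block with different index sets are conditionally orthogonal. Step 2 gives

$$\mathbb E|\langle\Xi,\alpha'\rangle|\le C\,\mathbb E[(1+\|\bar u\|)\|\alpha'\|]\le C(\sqrt n\|\theta\|+1).$$

The same bound holds for $\langle\alpha,\Xi'\rangle$. Adding the four products completes the proof. ∎

**Proof of Theorem 4.1**

*Proof.* Let $\sigma^2=\operatorname{Var}f(X_i)$, so that $\tau^2\le\sigma^2\le A$. We may assume $m,\sigma>0$. Let $\lambda_*$ be the largest integer power of two not exceeding $\sigma^2/(32A)$, and put

$$r_*=\frac{\sigma+\sqrt{k(\lambda_*)/n}}{\sigma^2\sqrt m}\le C\,\mathcal I(c\tau)^{-1/2}.$$

Since $|\hat\beta-\beta|\le2$, it suffices to bound the risk by $Cr_*$. If $\lambda_*<1/n$, then $r_*\ge c$ and there is nothing to prove. Assume $\lambda_*\ge1/n$.

**Step 1: Size of $\theta_\lambda$.** Condition (2.1c) gives $\|\theta_\lambda\|\le\sqrt A\,\sigma$. Let $h$ be as in (2.1d), and let $h_\lambda$ be its projection in $L^2(\nu)$ on the first $k(\lambda)$ eigenfunctions. Then $\|h-h_\lambda\|_\nu^2\le\lambda$ and $\|h_\lambda\|_\nu\le\sqrt A\,\sigma$. Therefore

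$$\sqrt A\,\sigma\|\theta_\lambda\|\ge\operatorname{Cov}(h_\lambda(X_i),f(X_i))\ge\sigma^2-\sigma\sqrt{A\lambda}.$$

In particular, $s^2\|\theta_{\lambda_*}\|^2\ge\sigma^2/(16A)\ge2\lambda_*$.

**Step 2: The choice of $\hat\lambda$.** Lemma B.1 with $P=S_\beta^\top$ gives, for $\lambda\ge\lambda_*$,

$$\mathbb E\big|\tfrac2n\xi_\lambda^\top Y-s^2\|\theta_\lambda\|^2\big|\le C\sigma^2r_*\sqrt{m/n}\le C\sigma^2r_* .$$

Let $\mathcal E$ be the event that this deviation is at most $\lambda/2$ for every dyadic $\lambda\in[\lambda_*,1]$. Markov's inequality and a geometric sum give $\mathbb P(\mathcal E^c)\le C\sigma^2r_*/\lambda_*\le Cr_*$.

On $\mathcal E$, the value $\lambda_*$ passes the test in the algorithm. So $\hat\lambda$ exists and belongs to the nonrandom set

$$\Lambda=\{\text{dyadic }\lambda\in[\lambda_*,1]:\ s^2\|\theta_\lambda\|^2\ge\lambda/2\}.$$

Every $\lambda\in\Lambda$ satisfies $c\sigma^2\le\lambda\le C\sigma^2$ and $\|\theta_\lambda\|^2\ge c\sigma^2$. In particular $|\Lambda|\le C$.

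**Step 3: Risk at a fixed $\lambda\in\Lambda$.** Let $\hat\beta_\lambda$ be the output of the last step of the algorithm with $\lambda$ in place of $\hat\lambda$. Define vectors in $\mathbb R^L$ by

$$g^0_\ell=(B_\ell\xi_\lambda)^\top U,\qquad g_\ell=(B_\ell\xi_\lambda)^\top GY,\qquad\bar g_\ell=\tfrac s2\|\theta_\lambda\|^2\langle B_\ell,GS_\beta\rangle .$$

The objective is $\|g^0-(b-\beta)g\|^2$. Comparison with $b=\beta$ gives $|\hat\beta_\lambda-\beta|\,\|g\|\le2\|g^0\|$. Hence

$$|\hat\beta_\lambda-\beta|\,\|\bar g\|\le2\|g^0\|+2\|g-\bar g\|. \tag{6}$$

Apply Lemma B.1 with $P=B_\ell$, which has trace zero, and with $P=(GS_\beta)^\top B_\ell$. The right side of (6) then has expectation at most $C(\sigma+\sqrt{k(\lambda_*)/n})$. Proposition 3.1 gives $\|\bar g\|\ge c\sigma^2\sqrt m$. So $\mathbb E|\hat\beta_\lambda-\beta|\le Cr_*$, and

$$\mathbb E|\hat\beta-\beta|\le2\mathbb P(\mathcal E^c)+\sum_{\lambda\in\Lambda}\mathbb E|\hat\beta_\lambda-\beta|\le Cr_*.\qquad∎$$

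### B.2 Lower Bounds

We use the following fact. If $V_0,V_1\succeq\Omega/2\succ0$, then

$$\mathrm{KL}\big(\mathcal N(x_1,V_1),\mathcal N(x_0,V_0)\big)\le2\|\Omega^{-1/2}(x_1-x_0)\|^2+2\|\Omega^{-1/2}(V_1-V_0)\Omega^{-1/2}\|_F^2. \tag{7}$$

To see this, write $x=x_1-x_0$ and $V=V_1-V_0$. The sum of the divergences in the two directions equals $\frac12x^\top(V_0^{-1}+V_1^{-1})x+\frac12\operatorname{tr}(V_0^{-1}VV_1^{-1}V)$.

**Proof of Theorem 4.2**

*Proof.* The construction uses correlated effects to hide the outcome correlations produced by a change in $\beta$.

**Step 1: Two families of models.** Fix $\beta_0,\beta_1\in[-\rho,\rho]$. Put $\Delta=|\beta_1-\beta_0|$ and

$$T=S_{\beta_1}-S_{\beta_0}=(\beta_1-\beta_0)S_{\beta_1}S_{\beta_0}G,$$

so that $N(T)\le C\Delta\sqrt m$. Let $c_0=(1-\rho)^2/16$ and

$$\Omega=c_0\big(S_{\beta_0}S_{\beta_0}^\top+S_{\beta_1}S_{\beta_1}^\top+\Sigma_T+\Sigma'\big).$$

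Here $\Sigma'\in\mathcal C$ is arbitrary, and will be chosen only in Section B.3. We have $\Omega_{ii}\le1/4$. By Lemma A.1(iv) and the definition of $\Omega$,

$$\|\Omega^{-1/2}T\|_F^2\le C\Delta^2m,\qquad\|\Omega^{-1/2}S_{\beta_j}\|_F^2\le Cn\quad(j=0,1). \tag{8}$$

For $h\in\mathcal H_K$ and a function $\gamma:\mathcal X\to[0,c_0/2]$, define a model $P_{j,h}$ by $\beta=\beta_j$, $X_i\sim\nu$, $v_i=0$, and

$$t_i=h(X_i),\qquad a_i=-\tfrac12h(X_i)+\sqrt{\tfrac{c_0}2-\gamma(X_i)}\ \eta_i,\qquad e\sim\mathcal N\big(0,\ S_{\beta_j}^{-1}\Omega S_{\beta_j}^{-\top}-\tfrac{c_0}2I\big).$$

The $\eta_i$ are i.i.d. standard normal, and $X,\eta,e,Z$ are independent. The covariance of $e$ is positive definite because $\Omega\succeq c_0S_{\beta_j}S_{\beta_j}^\top$. Its diagonal is at most one.

This model belongs to $\mathcal P(\tau)$ whenever

$$\|h\|_{\mathcal H}\le\tfrac12,\qquad\|h\|_\nu\ge\tau. \tag{9}$$

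Indeed, $\mathbb E[1+a_i^4+t_i^4\mid X_i]\le3+9h(X_i)^4$, so (4.1a) gives (2.1c) because $3+9A/16\le A$. This remains true if a constant of size at most $1/2$ is added to $t_i$.

**Step 2: A known instrument.** Take $h=\tau\phi_1$ and $\gamma=0$. Condition (9) holds. Given $(X,Z)$, the outcome is $\mathcal N(S_{\beta_j}x,\Omega)$ with $x_i=(Z_i-\frac12)h(X_i)$. For every value of $Z$, $\mathbb E[xx^\top\mid Z]=\frac{\tau^2}4I$. The distribution of $(X,Z)$ is the same in both models, so (7) and (8) give

$$\mathrm{KL}(P_{1,h},P_{0,h})\le C\Delta^2m\tau^2. \tag{10}$$

**Step 3: An unknown instrument.** Suppose $\tau>0$. Put $\lambda=C_1\tau^2$ for a large constant $C_1$, and $k=k(\lambda)$. The restriction on $\tau$ ensures $k\ge1$. Draw

$$h=\sum_{l\le k}h_l\phi_l,\qquad h_l\overset{\rm iid}\sim\mathcal N(0,400\tau^2/k). \tag{11}$$

The Chernoff bound gives $\mathbb P(\|h\|_\nu<\tau)=\mathbb P(\chi^2_k<k/400)\le(\mathrm e/400)^{k/2}<0.09$. Markov's inequality gives $\mathbb P(\|h\|_{\mathcal H}>1/2)\le1600/C_1\le0.01$. So (9) has prior probability at least $0.9$.

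Set $\gamma(x)=100\tau^2K_\lambda(x,x)/k$. By (4.1b), $\gamma\le100A/C_1\le c_0/2$. Given $(X,Z)$, the vector $((Z_i-\frac12)h(X_i))_i$ is centered Gaussian with covariance $\Gamma+D_{\gamma(X)}$, where $\Gamma_{ii}=0$ and

$$\Gamma_{ii'}=\frac{400\tau^2}k(Z_i-\tfrac12)(Z_{i'}-\tfrac12)K_\lambda(X_i,X_{i'}),\qquad i\ne i'.$$

In particular $\Gamma\succeq-\frac{c_0}2I$.

Let $\bar P_j$ be the mixture of $P_{j,h}$ over (11). Under $\bar P_j$ the diagonal terms cancel, and

$$Y\mid X,Z\sim\mathcal N(0,V_j),\qquad V_j=\Omega+S_{\beta_j}\Gamma S_{\beta_j}^\top\succeq\Omega/2 .$$

Given $Z$, the entries of $\Gamma$ for distinct unordered pairs are orthogonal, because the $\phi_l$ have mean zero. Their second moments are at most $C\tau^4/k$, because $\mathbb EK_\lambda(X_1,X_2)^2=k$. Hence, for nonrandom $M$ and $M'$,

$$\mathbb E\|M\Gamma M'^\top\|_F^2\le C\frac{\tau^4}k\|M\|_F^2\|M'\|_F^2 .$$

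Since $V_1-V_0=T\Gamma S_{\beta_1}^\top+S_{\beta_0}\Gamma T^\top$, inequalities (7) and (8) give

$$\mathrm{KL}(\bar P_1,\bar P_0)\le C\Delta^2\,nm\tau^4/k. \tag{12}$$

**Step 4: From testing to estimation.** Use whichever of the constructions (10) and (12) has the smaller bound, taking (10) if $\tau=0$. The divergence is then at most $C\Delta^2\mathcal I(C\tau)$. Choose $\Delta=c\min\{1,\mathcal I(C\tau)^{-1/2}\}$ with $c$ small. By Pinsker's inequality, the total variation distance is at most $0.1$.

Conditioning the prior on (9) changes each mixture by at most $0.1$ in total variation. We obtain two mixtures of models in $\mathcal P(\tau)$, with peer effects $\beta_0$ and $\beta_1$, at distance at most $0.3$. Since $|\tilde\beta-\beta_0|+|\tilde\beta-\beta_1|\ge\Delta$, the risks of any estimator under these mixtures sum to at least $0.7\Delta$. This proves the bound. No step used the distribution of $Z$. ∎

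**Proof of Theorem 4.3**

*Proof.* Take $\beta=0$, $a=v=0$, $X_i\sim\nu$, $t_i=h(X_i)$, and $e\sim\mathcal N(0,I)$ independent of $Z$. Draw $h$ from (11). On the event (9), this model lies in $\mathcal P(\tau)$.

This is a Gaussian linear regression with prior variance $\omega=400\tau^2/k$ per coefficient. The posterior covariance is at most $\omega I$. With $\Phi=[\phi_l(X_i)]_{i\le n,\,l\le k}$, the posterior mean has conditional second-moment matrix at most $\omega^2\Phi^\top\Phi$. Its expected squared norm is therefore at most $\omega^2nk$.

Let $\psi$ be $\tilde f$ centered and scaled to unit $\nu$-norm, or zero if $\tilde f$ is constant. Conditioning on the data gives

$$\mathbb E\langle\psi,h\rangle_\nu^2\le\omega^2nk+\omega\le C\tau^2(1+n\tau^2)/k.$$

On (9), the squared correlation is at most $\langle\psi,h\rangle_\nu^2/\tau^2$. Conditioning the prior on (9) multiplies the bound by at most $10/9$. Some $h$ satisfying (9) does no better than this average. ∎

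### B.3 Linear Contextual Effects

Let $\mathcal L=\operatorname{span}\{I,G\}$, and let $\bar N$ denote the $N$-distance to $\mathcal L$. Let $F=G^2-\alpha_1G-\alpha_0I$ attain $N(F)=\sqrt{m_2}$, with $\alpha_0=\alpha_1=0$ if $G=0$.

Since $\sqrt{m_2}\le N(G^2)\le\sqrt m$, we have $N(\alpha_1G+\alpha_0I)\le2\sqrt m$. Taking traces gives $|\alpha_0|\sqrt n\le2\sqrt m$. Hence $|\alpha_0|\le2$ and $|\alpha_1|\le4$. Put $q(b)=1-\alpha_1b-\alpha_0b^2$.

**Lemma B.2.** *For $|b|,|b'|\le\rho$,*

$$\bar N(G^2S_b)\ge\sqrt{m_2}/24,\qquad\bar N(G^2S_b-G^2S_{b'})\le C|b-b'|\sqrt{m_2}.$$

*Proof.* Assume $m>0$, since otherwise both claims are trivial. Let $R=G^2S_b-x_1G-x_0I$ and $y=1+bx_1$. Then

$$(I-bG)R\in yG^2+\mathcal L,\qquad bR=GS_b-bx_0I-yG .$$

The first relation gives $N(R)\ge|y|\sqrt{m_2}/2$. The second, with Lemma A.2, gives $N(R)\ge(1/6-|y|)\sqrt m$. Considering $|y|\ge1/12$ and $|y|<1/12$ separately proves the first claim.

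The second claim always holds with $\sqrt m$ in place of $\sqrt{m_2}$, by Lemma A.1(ii). So we may assume $\sqrt{m_2}\le(1-\rho)\sqrt m/12$. Multiplying by $I-bG$ verifies the identity

$$G+\alpha_0bI=q(b)GS_b-bS_bF.$$

Lemma A.2 at zero then gives $(1-\rho)\sqrt m/6\le|q(b)|\sqrt m+\sqrt{m_2}$. Thus $|q(b)|\ge(1-\rho)/12$, and $b\mapsto S_b/q(b)$ is $C$-Lipschitz in $\|\cdot\|_\infty$. Expanding $S_b=I+bG+b^2G^2S_b$ shows that $G^2S_b-S_bF/q(b)\in\mathcal L$. The claim follows from Lemma A.1(ii). ∎

**Proof of Theorem 6.1**

*Proof.* **Step 1: Upper bound.** By Theorem 4.1, it suffices to find an estimator with risk at most $C/(\kappa\sqrt{m_2})$ when $\kappa^2m_2>0$. We then use whichever estimator has the smaller bound.

Lemma B.2 and the argument for Proposition 3.1 give at most $C$ matrices $B'_\ell$, orthogonal to $\mathcal L$, such that

$$N^\circ(B'_\ell)\le1,\qquad\max_\ell\langle B'_\ell,G^2S_\beta\rangle\ge c\sqrt{m_2}\quad\text{for all }|\beta|\le\rho.$$

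Run the last step of Algorithm 1 with the instruments $B'_\ell W$.

Put $\bar t=\mathbb Et_i$ and $M=\bar tI+\delta G$. Write $U=M(Z-\pi\mathbf 1)+D_Z\tilde t+U^0$, where $U^0$ is independent of $Z$ and $\mathbb E(U^0_i)^2\le C$. For nonrandom $P$ with $N^\circ(P)\le C$, the three parts of $(PW)^\top U$ behave as follows.

- The first is a quadratic form in independent bounded centered variables. It has mean $\langle P,M\rangle$ and variance at most $C\|P^\top M\|_F^2\le C$.
- The second has second moment at most $C\,\mathbb E\|PW\|^2\le C$.
- The third has second moment at most $C\,\mathbb E\|P^\top U^0\|^2\le C$.

Thus $\mathbb E|(PW)^\top U-\langle P,M\rangle|\le C$. For $P=B'_\ell$, we have $\langle P,M\rangle=0$. For $P=(GS_\beta)^\top B'_\ell$,

$$\langle P,M\rangle=\langle B'_\ell,GS_\beta(\bar tI+\delta G)\rangle=(\delta+\beta\bar t)\langle B'_\ell,G^2S_\beta\rangle .$$

Inequality (6), with these values as $\bar g_\ell$, gives the required bound.

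**Step 2: Lower bound.** In the proof of Theorem 4.2, take $\beta_0=0$ and $\beta_1=\Delta\le\min\{\rho,1/10\}$. Put

$$(\bar t_0,\delta_0)=(0,2\kappa),\qquad(\bar t_1,\delta_1)=\big(-2\kappa\alpha_0\Delta,\ 2\kappa(1-\alpha_1\Delta)\big).$$

In the model $P_{j,h}$, add $\bar t_j$ to each $t_i$ and add $\delta_jG(Z-\pi\mathbf 1)-\pi\bar t_j\mathbf 1$ to $e$. We have $|\bar t_j|\le1/10$, $|\delta_j|\le1$, and $\delta_j+\beta_j\bar t_j=2\kappa q(\beta_j)\ge\kappa$. So the modified models lie in $\mathcal P_{\rm lin}(\tau,\kappa)$ whenever (9) holds.

The conditional covariances are unchanged. The difference between the conditional means gains the term $T'(Z-\pi\mathbf 1)$, where

$$T'=S_\Delta(\bar t_1I+\delta_1G)-\delta_0G=2\kappa\Delta\,S_\Delta F .$$

Choose $\Sigma'=\Sigma_{T'}$ in the definition of $\Omega$. Then

$$\mathbb E\|\Omega^{-1/2}T'(Z-\pi\mathbf 1)\|^2\le C\,N(T')^2\le C\Delta^2\kappa^2m_2 .$$

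By (7), the divergence for the better of the two constructions is at most $C\Delta^2(\mathcal I(C\tau)+\kappa^2m_2)$. Step 4 of the proof of Theorem 4.2 now gives the result. ∎
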